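# A Short Proof of the Coverage Guarantee for Noise-free Selective Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the noise-free setting, a classifier that abstains wherever two consistent hypotheses disagree never errs. The main theorem of El-Yaniv and Wiener (2010) bounds its coverage from below in terms of the training sample. We give an elementary proof of this theorem with its original constants. The proof rests on one inequality, obtained by summing over all ways of deleting training examples, and it yields a stronger bound with no $\ln m$ factor. We also give a direct proof of their guarantee for linear classifiers under Gaussian mixtures.

**Keywords:** selective classification, perfect learning, coverage, version space, sample compression

## 1. Introduction

A selective classifier may decline to label a point. When the target belongs to a known hypothesis class, the learner can avoid all errors by answering only where the training sample determines the label. The question is then how often it answers.

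El-Yaniv and Wiener (2010), henceforth EW, showed that for infinite classes there is in general no distribution-free guarantee. Their central positive result (EW, Theorem 21) is therefore data-dependent. It applies to every class and every distribution, and it depends on the sample only through the number of examples needed to specify the version space. Its principal application (EW, Corollary 33) shows that linear classifiers under a Gaussian mixture reject at rate $\mathrm{polylog}(m)/m$ after $m$ examples.

The original proof invokes the Vapnik–Chervonenkis (VC) theorem, and later proofs of such guarantees invoke generalization theorems for compression schemes. We show that one conditioning step, the binomial theorem and Markov's inequality suffice.

## 2. Preliminary Definitions

Let $\mathcal F$ be a class of functions $\mathcal X\to\{\pm1\}$, let $f^*\in\mathcal F$ be the target, and let $P$ be a distribution on $\mathcal X$. The training sample $S_m$ consists of $m$ independent points $x_1,\dots,x_m$ drawn from $P$ and labeled by $f^*$. As usual, all sets and random quantities below are assumed measurable. The following notions are those of EW.

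**Definition 1 (version space, maximal agreement set)** *The version space $VS(S)$ of a labeled sample $S$ consists of the members of $\mathcal F$ consistent with $S$. The maximal agreement set $A(S)$ consists of the points at which all members of $VS(S)$ take the same value.*

**Definition 2 (consistent selective strategy)** *The consistent selective strategy (CSS) predicts with any $f\in VS(S_m)$ on $A(S_m)$ and rejects elsewhere. Its coverage is $\Phi\triangleq P(A(S_m))$.*

Since $f^*\in VS(S_m)$, CSS has zero risk. Moreover, for any samples $S$ and $T$ labeled by $f^*$,

$$VS(S\cup T)=VS(S)\iff\text{every point of }T\text{ lies in }A(S),\tag{1}$$

because both sides say that every member of $VS(S)$ agrees with $f^*$ on $T$.

**Definition 3 (version space compression set)** *A compression set is a subsample $C\subseteq S_m$ of minimum size with $VS(C)=VS(S_m)$. Its size is denoted by $\hat n$.*

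**Definition 4 (characterizing set complexity)** *Let $\mathcal H_n$ be the family of sets $A(S)$, where $S$ ranges over labeled samples of size $n$. Its VC dimension is denoted by $\gamma(\mathcal F,n)$.*

Samples may contain repeated points, which gives the nesting $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ stipulated by EW. Their definition can also be read as forbidding repetitions, in which case the nesting can fail. Appendix A proves their theorem under that reading too.

## 3. Contributions

Our main observation (Lemma 5) is that for every class, target and distribution,

$$\mathbf E\left[(1+1/\Phi)^{m-\hat n}\right]\le 2^m .$$

Markov's inequality turns this into Theorem 6: with probability at least $1-\delta$,

$$\Phi\ge 1-\frac2m\left(\hat n\ln2+\ln\frac1\delta\right).$$

The random size $\hat n$ stays inside the expectation, so there is no need to treat each possible size separately and divide the confidence among them. We also need no symmetrization, no estimate of binomial coefficients, and no rule for choosing among compression sets. Since $\hat n\le\gamma(\mathcal F,\hat n)+1$ (Lemma 7), the main theorem of EW follows by comparing terms (Theorem 8).

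Section 5 treats linear classifiers. For Gaussian mixtures we bound the expected rejection rate by a single integral, without counting the facets or vertices of any polytope. Section 6 compares these arguments with earlier ones.

## 4. Guaranteed Coverage Over Arbitrary Hypothesis Spaces

In this section we prove the main theorem. To include the case $\Phi=0$ we use the conventions $1/0=\infty$, $\infty^0=1$ and $0\cdot\infty=0$.

**Lemma 5 (deletion inequality)** $\ \mathbf E\left[(1+1/\Phi)^{m-\hat n}\right]\le 2^m$.

**Proof** For $J\subseteq\{1,\dots,m\}$, let $S_{-J}$ be the sample with the examples indexed by $J$ deleted. Call $J$ *redundant* if $VS(S_{-J})=VS(S_m)$. By (1), given $S_{-J}$ this event has probability $P(A(S_{-J}))^{|J|}$, and when it occurs $\Phi=P(A(S_{-J}))$. Hence, for each fixed $J$,

$$\mathbf E\left[\mathbb I(J\text{ is redundant})\,\Phi^{-|J|}\right]\le1 .$$

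Every subset of the $m-\hat n$ indices outside a compression set is redundant. By the binomial theorem,

$$(1+1/\Phi)^{m-\hat n}\le\sum_J\mathbb I(J\text{ is redundant})\,\Phi^{-|J|}.$$

The sum has $2^m$ terms, each of expectation at most one. ■

**Theorem 6 (compression coverage guarantee)** *For any $0<\delta\le1$, with probability at least $1-\delta$,*

$$\Phi\ge 1-\frac2m\left(\hat n\ln2+\ln\frac1\delta\right).\tag{2}$$

**Proof** Let $W\triangleq2^{-m}(1+1/\Phi)^{m-\hat n}$. By Lemma 5 and Markov's inequality, $\Pr(W>1/\delta)\le\delta$. It suffices to show that $W>1/\delta$ whenever (2) fails, that is, whenever

$$\frac m2(1-\Phi)>\hat n\ln2+\ln\frac1\delta .$$

Since $\ln2>2/3$, this forces $\hat n<\frac34m(1-\Phi)$, and so $m-\hat n>\frac m4(1+3\Phi)$. If $\Phi=0$, then $W=\infty$. Otherwise, the elementary inequality $\ln\frac ab\ge\frac{2(a-b)}{a+b}$, valid for $a\ge b>0$, gives

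$$\ln W=(m-\hat n)\ln\frac{1+\Phi}{2\Phi}-\hat n\ln2\ \ge\ \frac{m(1+3\Phi)}4\cdot\frac{2(1-\Phi)}{1+3\Phi}-\hat n\ln2\ >\ \ln\frac1\delta .\qquad■$$

It remains to express (2) in terms of $\gamma$. This step involves no probability.

**Lemma 7 (compression size versus complexity)** $\ \hat n\le\gamma(\mathcal F,\hat n)+1$.

**Proof** Assume $\hat n\ge1$ and let $C$ be a compression set. By minimality its points are distinct, and we identify it with its set of points. Every $T\subseteq C$ satisfies $A(T)\cap C=T$. Indeed, $T\subseteq A(T)$, and a point of $C\setminus T$ lying in $A(T)$ could be dropped from $C$ by (1).

Fix $c\in C$. Any $T\subseteq C$ containing $c$ can be padded to size $\hat n$ by repeating $c$, so $A(T)\in\mathcal H_{\hat n}$. Thus $\mathcal H_{\hat n}$ shatters $C\setminus\{c\}$. ■

Write $\ln_+x\triangleq\max\{\ln x,1\}$. In the next statement the term involving $\gamma$ is zero when $\gamma=0$, and the bound is vacuous when $\gamma=\infty$ or $a_{\hat n}\delta=0$.

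**Theorem 8 (data-dependent coverage guarantee; EW, Theorem 21)** *Let $a_0,\dots,a_m$ be nonnegative numbers with sum at most one, and let $0\le\delta\le1$. CSS has zero risk, and with probability at least $1-\delta$,*

$$\Phi\ge1-\frac2m\left[\gamma\ln_+\frac{2em}{\gamma}+\ln\frac2{a_{\hat n}\delta}\right],\qquad\text{where }\gamma=\gamma(\mathcal F,\hat n).$$

**Proof** Zero risk was noted in Section 2. By Lemma 7, and because $\ln2<1\le\ln_+$ and $a_{\hat n}\le1$,

$$\hat n\ln2+\ln\frac1\delta\ \le\ \gamma\ln2+\ln\frac2\delta\ \le\ \gamma\ln_+\frac{2em}\gamma+\ln\frac2{a_{\hat n}\delta}.$$

Now apply Theorem 6. ■

**Remark 9** *Lemma 5 is nearly an equality for thresholds. Let $P$ be uniform on $[0,1]$, let $\mathcal F$ consist of the classifiers that are positive exactly on an interval $[0,t]$, and let $f^*\equiv+1$. Then almost surely $\hat n=1$ and $\Phi=\max_ix_i$, so the expectation is $\int_0^1m(1+u)^{m-1}du=2^m-1$.*

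## 5. Guaranteed Coverage With Linear Classifiers

In this section $\mathcal F$ is the class of linear classifiers in $\mathbb R^d$, which predict $+1$ if and only if $w^Tx-\phi\ge0$. EW bound $\gamma(\mathcal F,n)$ for $n>d\ge2$ by counting facets of polytopes, and substitute the result into their main theorem. The resulting guarantee follows at once from Theorem 6.

**Corollary 10 (linear classifiers; EW, Corollary 28)** *Under the assumptions of Theorem 8, with probability at least $1-\delta$, if $\hat n>d\ge2$ then*

$$\Phi\ge1-\frac2m\left[83(d+1)^3\Lambda\ln_+\frac{2em}\Lambda+\ln\frac2{a_{\hat n}\delta}\right],\qquad\text{where }\Lambda=\left(\frac{2e\hat n}d\right)^{\lfloor\frac{d+1}2\rfloor}\log\hat n .$$

**Proof** Here $\Lambda\ge\hat n/d$, so the bracket is at least $\hat n\ln2+\ln(1/\delta)$. ■

For Gaussian mixtures it is simpler to bypass $\hat n$. The idea is that a rejected point must be the apex of an empty orthant.

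**Theorem 11 (expected rejection rate)** *Let $P$ be a mixture of $k$ arbitrary Gaussians in $\mathbb R^d$. For every linear target and every $m\ge3$,*

$$\mathbf E[1-\Phi]\le e\,k\,2^{d+1}\,\frac{(\ln m)^{d-1}}m .$$

**Proof** Generate each point by choosing a component $j$ and setting $X=\mu_j+B_jZ$, where $Z$ is standard normal in $\mathbb R^d$. After multiplying $B_j$ on the right by an orthogonal matrix, we may assume that $f^*(\mu_j+B_jZ)$ depends only on $Z_1$. The *type* of a point is the pair $(j,y)$ formed by its component and its label. There are at most $2k$ types. Given a type of positive probability, the coordinates of $Z$ are independent and have continuous distribution functions.

The quantity $\mathbf E[1-\Phi]$ is the probability that an independent test point is rejected. Suppose that a test point with type $(j,y)$ and coordinates $Z$ is rejected. Then some $h\in VS(S_m)$ mislabels it. The set $\{z:h(\mu_j+B_jz)\ne y\}$ contains $Z$ and is a half-space or all of $\mathbb R^d$. It therefore contains one of the $2^d$ closed axis-parallel orthants with apex $Z$. Since $h$ is consistent, this orthant is *empty*: it contains the coordinate vector of no training example of type $(j,y)$.

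Now fix a type, of probability $p>0$, and one of the $2^d$ orientations. Given that the test point has this type, the mass of its orthant under the law of the type is $U_1\cdots U_d$, where the $U_i$ are independent and uniform on $[0,1]$ by the probability integral transform. Put $V\triangleq U_2\cdots U_d$. For any $0<s<1$, the probability that the test point has this type and its orthant is empty equals

$$\mathbf E\int_0^1p\,(1-puV)^m\,du\ \le\ \mathbf E\min\left\{1,\frac1{mV}\right\}\ \le\ \mathbf E\left[(mV)^{-s}\right]=\frac{m^{-s}}{(1-s)^{d-1}} .$$

For $s=1-1/\ln m$ the right side is $e(\ln m)^{d-1}/m$. Summing over types and orientations completes the proof. ■

**Corollary 12 (distribution-dependent coverage guarantee; EW, Corollary 33)** *In the setting of Theorem 11, for fixed $k$ and $d$ and any $0<\delta\le1$, with probability at least $1-\delta$,*

$$\Phi\ \ge\ 1-\frac{e\,k\,2^{d+1}(\ln m)^{d-1}}{m\,\delta}\ \ge\ 1-O\left(\frac{(\log m)^{d^2}}{m\,\delta^{(d+3)/2}}\right).$$

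**Proof** Apply Markov's inequality to $1-\Phi$. The second inequality holds because $d-1\le d^2$ and $\delta\le1$. ■

## 6. Related Work

EW prove Theorem 8 by applying the realizable VC bound to each family $\mathcal H_n$ and taking a weighted union bound over $n$. The probabilistic work lies inside the cited bound, whose proof needs a ghost sample and Sauer's lemma.

The closest predecessor of our argument, and the simplest we know of, is that of Wiener, Hanneke and El-Yaniv (2015). They eliminated $\gamma$ by using the compression argument of Littlestone and Warmuth (1986). Their proof takes a union bound over subsets of a fixed size $n$, estimates $\binom mn$, treats $n\ge m/2$ separately, and takes a second, weighted union bound over $n$. It gives

$$1-\Phi\le\frac{10\,\hat n\ln(em/\hat n)+4\ln(2/\delta)}m .$$

The conditioning step in Lemma 5 is the one of Littlestone and Warmuth. Their argument then uses a single redundant set, the complement of the compression set. Using all of its subsets lets the binomial theorem replace both union bounds, and it also removes the logarithm.

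The rate in Theorem 6 is not new. Hanneke (2016) removed the logarithm at the cost of a more involved dependence on compression sizes, and Hanneke and Kontorovich (2021) proved $1-\Phi=O((\hat n+\ln(1/\delta))/m)$. They express the rejection region through a stable compression scheme and apply a theorem of Bousquet et al. (2020). For size $n$, that theorem splits the sample into $2n$ blocks and takes a union bound over all choices of $n$ blocks. A union bound over $n$ follows. The idea of exploiting supersets of the compression set comes from this line of work.

Campi and Garatti (2023) proved an implicit bound for stable compression functions. Paccagnan and Tirlea (2026) showed that it is tight and shortened its proof, using relations in a triangular array of probabilities and a separate step for distributions with atoms. We claim no numerical improvement over that bound. Calafiore (2026) gives identities for positive moments of the acceptance probability in a related model. Averaging nonnegative variables of mean at most one, as we do in Lemma 5, is a familiar device (see, e.g., Vovk and Wang, 2021). What we believe to be new is the inequality of Lemma 5 and the resulting proof. We claim no novelty for Lemma 7, which rests on the minimality property that Hanneke and Yang (2015) use to relate $\hat n$ to the star number.

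For Gaussian mixtures, both EW and Wiener et al. (2015) combine a general coverage theorem with a bound on $\hat n$ derived from the convex hull estimate of Bentley et al. (1978). Theorem 11 needs neither ingredient, but it borrows two ideas from that route. The change of coordinates is from EW (Lemma 31), and the use of orthants is from Bentley et al.

## 7. Concluding Remarks

The coverage guarantee for CSS comes from weighing two facts against each other. A small compression set makes many deletions harmless, whereas low coverage makes any given large deletion unlikely to be harmless. Lemma 5 combines the two in one expectation.

The argument depends on (1), and hence on the absence of noise. It would be interesting to find an equally short argument in the agnostic setting, where the version space is replaced by a set of hypotheses with nearly minimal empirical error.

## Appendix A.

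Suppose that Definition 4 admits only samples of $n$ distinct points. Theorem 6 and Section 5 are unaffected, but the padding in Lemma 7 is unavailable. We prove Theorem 8 under this reading by a moment form of the classical ghost sample argument; the same moment identity appears in Hanneke and Kontorovich (2026). We use the lemma of Sauer (1972): a family of VC dimension $\gamma\le N$ has at most $(eN/\gamma)^\gamma$ traces on any set of at most $N$ points, where the expression is read as $1$ if $\gamma=0$.

**Proof of Theorem 8 without repetitions** Fix a possible value $n$ of $\hat n$, and put

$$\gamma\triangleq\gamma(\mathcal F,n),\qquad\varepsilon\triangleq\frac2m\left[\gamma\ln_+\frac{2em}\gamma+\ln\frac2{a_n\delta}\right].$$

It suffices to show that $q\triangleq\Pr(\hat n=n,\ 1-\Phi>\varepsilon)\le a_n\delta$ and then sum over $n$. We may assume $\varepsilon<1$, so that $\gamma\le m$ and $r\triangleq\lfloor m\varepsilon\rfloor\le m$.

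Draw $m+r$ examples. Call a set $J$ of $r$ indices *exposed* if the other $m$ examples have compression size $n$ and CSS, trained on them, rejects every point indexed by $J$. Each $J$ is exposed with probability

$$\mathbf E\left[\mathbb I(\hat n=n)(1-\Phi)^r\right]\ge q\,\varepsilon^r .$$

A compression set has distinct points, so an exposed $J$ equals $\{i:x_i\notin A\}$ for some $A\in\mathcal H_n$. By Sauer's lemma, at most $(2em/\gamma)^\gamma$ sets are exposed. Taking expectations and using $\binom{m+r}r\ge m^r/r!$, we obtain

$$q\,\frac{(m\varepsilon)^r}{r!}\le\left(\frac{2em}\gamma\right)^\gamma .$$

The term $(m\varepsilon)^j/j!$ is largest at $j=r$, so

$$e^{m\varepsilon/2}=\sum_{j\ge0}2^{-j}\frac{(m\varepsilon)^j}{j!}\le2\,\frac{(m\varepsilon)^r}{r!}.$$

Therefore $q\le2(2em/\gamma)^\gamma e^{-m\varepsilon/2}\le a_n\delta$. ■
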